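# THE EFFICIENCY OF KERNEL ESTIMATES ON ALGEBRAIC CLASSES OF DENSITIES

Claude

*Autonomous unpublished manuscript*

Consider the densities on $R^d$ whose characteristic functions satisfy $\limsup|t|^k|\chi(t)|\le\alpha$, where $k>d$. The smallest asymptotic mean integrated square error obtainable on this class is identified with the value of a Gaussian problem. In every dimension it is smaller than the error of the best kernel estimate. For large $d$ and $k\ge 2d$, the ratio of the two is of exact order $(d\log d)^{-d/2k}$. Here the sample size tends to infinity first, with the density held fixed.

The main step shows that in high dimension any function bounded by $a$ can be recovered from stationary circular Gaussian noise of unit variance with average square error $O(a/\sqrt{d\log d})$. The noise may have any known spectral density, and the function need not be smooth.

**1. Introduction.** Watson and Leadbetter (1963) found the kernel which minimizes mean integrated square error (MISE) for a density with a given characteristic function $\chi$. They evaluated the minimum when $|\chi|$ decays like $|t|^{-k}$; see also Davis (1977). Meyer (1977) asked whether estimates of any other kind do better on such an "algebraic class." On the line, he used a two-point argument to obtain a lower bound containing the same power of $n$.

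This leaves open how much is lost by using a kernel. Later work suggests that the loss is small. On Sobolev ellipsoids, linear estimates attain the best constant (Pinsker (1980), Efroimovich and Pinsker (1982), Golubev (1992)). An algebraic class restricts each frequency separately and so resembles a hyperrectangle. For hyperrectangles in the Gaussian sequence model, Donoho, Liu and MacGibbon (1990) proved that linear estimates lose a factor of at most 1.25, whatever the number of coordinates. For a symmetric polytope defined by $m$ hyperplanes, Javanmard and Zhang (2012) bound the factor by $O(\log m)$. The present paper shows that no dimension-free bound holds for algebraic classes on $R^d$, and finds the order of the loss when $k\ge2d$.

Throughout, $k>d$ and $q=d/k$. Let $\mathscr A$ be the class of densities $f$ on $R^d$ with

$$\limsup_{|t|\to\infty}|t|^k|\chi(t)|\le\alpha. \tag{1.1}$$

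This is Meyer's condition, with the limit read as an upper limit. It restricts nothing on a bounded set of frequencies, so we follow Watson and Leadbetter in letting $n\to\infty$ with $f$ fixed. For estimates $\hat f_n$ based on $n$ i.i.d. observations, define

$$C^*=\inf_{\{\hat f_n\}}\ \sup_{f\in\mathscr A}\ \limsup_n\ n^{1-q/2}E_f\int(\hat f_n-f)^2 . \tag{1.2}$$

If only kernel estimates are allowed, with any kernel for each $n$, then (1.2) becomes

$$W=(2\pi)^{-d}\int\frac{\alpha^2}{\alpha^2+|\tau|^{2k}}\,d\tau .$$

This is the calculation of Watson and Leadbetter. The kernel with transform $(1+|t|^{2k}/n\alpha^2)^{-1}$ attains $W$ on $\mathscr A$, and no kernel does better at $\chi(t)=(1+\alpha^{-2/k}|t|^2)^{-k/2}$. We call $e(d,k)=C^*/W$ the efficiency of kernel estimates.

The results involve the following Gaussian problem. Let $Z$ be a centered complex Gaussian $J$-vector with $EZZ^*=C$ and $EZZ^{\mathsf T}=0$; we write $Z\sim CN(0,C)$. Put

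$$r(a,C)=\inf_\delta\ \sup_{\max_u|\theta_u|\le a}\ J^{-1}E|\delta(\theta+Z)-\theta|^2 .$$

For a density $f$ and a finite set $U\subset R^d$, let $C_U(f)=(\chi(u-u'))_{u,u'\in U}$, and put

$$r_f(a)=\inf_U r(a,C_U(f)).$$

By sliding $U$ over $R^d$, any function bounded by $a$ can be recovered from stationary noise with spectral density $f$, with error per unit volume at most $r_f(a)+\varepsilon$.

Call a subfamily of $\mathscr A$ *regular* if it is tight and (1.1) holds uniformly on it.

**THEOREM 1.1.** *For all $d\ge1$ and $k>d$,*

$$C^*=(2\pi)^{-d}\sup_f\int r_f(\alpha|\tau|^{-k})\,d\tau<W,$$

*the supremum being over all densities on $R^d$. Also, $C^*$ is the supremum over regular families $\mathscr K$ of*

$$\limsup_n\ n^{1-q/2}\inf_{\hat f_n}\sup_{f\in\mathscr K}E_f\int(\hat f_n-f)^2 .$$

**THEOREM 1.2.** *There is an absolute constant $d_0$ such that, for $d\ge d_0$, every density $f$ on $R^d$ and every $a>0$,*

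$$r_f(a)\le\frac{4a}{\sqrt{d\log d}} .$$

**THEOREM 1.3.** *There is an absolute constant $d_1$ such that, for $d\ge d_1$ and $k>d$,*

$$1-2d^{-1/4}\ \le\ e(d,k)\,(d\log d)^{d/2k}\ \le\ \frac{4^q}{1-q}.$$

For $k\ge2d$ the right side is at most 4. In that range, as $d\to\infty$, the efficiency tends to 0 if and only if $k/(d\log d)\to0$. It tends to 1 if and only if $k/(d\log d)\to\infty$. If both $d$ and $k/d$ tend to infinity, then $e(d,k)\sim(d\log d)^{-d/2k}$.

The idea behind Theorem 1.2 is that the Bayes risk equals the slope with which the posterior mean responds to a shift of the data. A bounded posterior mean cannot keep a large slope for long unless it has nonlinear terms. Symmetry of the posterior cumulants bounds these terms by the probability that a signed sum of observations from $f$ falls where $f$ is at least as large as at every summand. On a torus this probability can equal one. On $R^d$, the sharp form of Young's inequality makes it exponentially small for every $f$.

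That a nonlinearity spreads the spectrum of Gaussian noise is classical (Van Vleck and Middleton (1966)). The conditioning argument in Section 7 is in the spirit of Gluskin (1989).

**2. Properties of the risks $r(a,C)$.** The following facts are listed for later use.

(2.1) The infimum defining $r(a,C)$ may be restricted to bounded continuous rules, and it equals the supremum of the Bayes risks. The maximum risk of a bounded continuous rule is continuous in $(a,C)$.

(2.2) $r(a,C)$ is nondecreasing in $a$ and in $C$, and $r(a,cC)\le c\,r(a,C)$ for $c\ge1$.

(2.3) $r_f$ is unchanged by a dilation of $f$, and $r_f(a)\le r(a,1)<a^2/(1+a^2)$.

For (2.1), apply the minimax theorem of Fan (1953) to the bounded continuous rules, which are dense in $L^2$ of any marginal law. For (2.2), add noise to the data, and use $r(a,cC)=c\,r(a/\sqrt c,C)$. For (2.3), the rule $a^2y/(1+a^2)$ has maximum risk $a^2/(1+a^2)$. Projecting it onto the disk of radius $a$ lowers its risk at every point of that compact disk.

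Give $\mathbb T=(R/2\pi Z)^d$ its uniform probability measure. Let $U_N=\{1,\dots,N\}^d$ and $J=N^d$. For $F\in L^1(\mathbb T)$ define matrices indexed by $U_N$:

$$\mathrm{Toep}_N(F)_{uu'}=\int_{\mathbb T}e^{i(u-u')x}F(x),\qquad \mathrm{Circ}_N(F)_{uu'}=\sum_x\mu_xe^{i(u-u')x}.$$

In the sum, $x$ runs through the grid $(2\pi/N)Z^d$ in $\mathbb T$, and $\mu_x$ is the integral of $F$ over the cell centered at $x$. If $X$ has density $f$ and $F$ is the density of $X$ mod $2\pi$, then $\mathrm{Toep}_N(F)=C_{U_N}(f)$.

Say that matrices $C_N$, defined along a sequence $N\to\infty$, *have symbol* $F$ if the trace norm of $C_N-\mathrm{Toep}_N(F)$ is $o(J)$. We need two standard facts (cf. Grenander and Szegő (1958)).

(2.4) $\mathrm{Circ}_N(F)$ has symbol $F$. The eigenvalue distributions of Hermitian matrices with symbol $F$ are uniformly integrable.

(2.5) If $F$ is continuous and positive, then $\mathrm{Toep}_N(1/F)^{-1}$ has symbol $F$ and lies between $(\min F)I$ and $\mathrm{Toep}_N(F)$.

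The first assertion of (2.4) is checked directly for trigonometric polynomials. It extends to $L^1$ because both matrices have trace norm at most $J\|F\|_1$. The eigenvalues of $\mathrm{Circ}_N(F)$ are the cell averages of $F$, and trace distance bounds the $\ell^1$ distance between ordered eigenvalues. This gives the second assertion.

For the symbol in (2.5), compare with $\mathrm{Circ}_N(1/F)^{-1}$, using $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$. The upper bound is the usual inequality between the inverse of a compression and the compression of the inverse.

**LEMMA 2.1.** *If covariance matrices $C_N$ and $C_N'$ have the same symbol, then for each $a,\varepsilon>0$,*

$$r(a,C_N')\le(1+\varepsilon)\,r(a,C_N+\varepsilon I)+o(1).$$

**PROOF.** Let $D$ be the positive part of $C_N'-C_N$, so that $\operatorname{tr}D=o(J)$. Let $\Sigma=C_N+\varepsilon I$. Fix a prior, take independent $Z_D\sim CN(0,D)$ and $Z_\Sigma\sim CN(0,\Sigma)$, and put

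$$V=\theta+Z_D,\qquad Y_s=V+s^{-1/2}Z_\Sigma,\qquad \Delta_s=E(V\mid Y_s,Z_D)-E(V\mid Y_s).$$

For $s\le1$, $Y_s$ can be produced by adding noise to data with covariance $C_N'$.

Guo, Shamai and Verdú (2005) showed that the derivative in $s$ of the mutual information $I(V;Y_s)$ is $E|\Sigma^{-1/2}(V-E(V\mid Y_s))|^2$. Apply this with and without conditioning on $Z_D$, and subtract:

$$\int_0^1E|\Sigma^{-1/2}\Delta_s|^2ds=I(Z_D;Y_1)\le I(Z_D;Y_1\mid\theta)\le\operatorname{tr}(\Sigma^{-1}D)=o(J).$$

Hence the integrand is $o(J)$ at some $s\in[(1+\varepsilon)^{-1},1]$. Also

$$E\Delta_s\Delta_s^*\le E\operatorname{Cov}(V\mid Y_s)\le\Sigma/s.$$

Use the first bound on the eigenspaces of $\Sigma$ with eigenvalue at most $B$, and the second on the others. Letting $B\to\infty$ and using (2.4) gives $E|\Delta_s|^2=o(J)$, uniformly in the prior.

Now estimate $\theta$ by $E(V\mid Y_s)=E(\theta\mid Y_s,Z_D)+Z_D-\Delta_s$. The Bayes risk of this estimate is at most $r(a,\Sigma/s)+o(1)$. Properties (2.1) and (2.2) finish the proof. ∎

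**3. The probabilities $p_m(f)$.** Let $X_1,\dots,X_m$ be independent with density $f$. Let $S_m=\sum\epsilon_iX_i$, where the $\epsilon_i$ are independent random signs. Define

$$p_m(f)=P\{f(S_m)\ge\max_if(X_i)\}.$$

The same definition applies to densities on $\mathbb T$ and to probabilities on the grid.

**LEMMA 3.1.** *For every density $f$ on $R^d$ and every $m\ge2$,*

$$p_m(f)\le4m\,b_m^{d/2},\qquad b_m=\frac{(1+1/m)^m}{m+1}.$$

**PROOF.** Put $p=(m+1)/m$. The sharp Young inequality (Beckner (1975), Brascamp and Lieb (1976)) states that for nonnegative functions on $R^d$,

$$\int g_0\,(g_1*\cdots*g_m)\le b_m^{d/2}\prod_{i=0}^m\|g_i\|_p. \tag{3.1}$$

For each integer $j$ let

$$E_j=\{2^{j-1}<f\le2^j\},\quad f_j=f1_{\{f\le2^j\}},\quad w_j=\int_{E_j}f,\quad v_j=\sum_{i\le j}2^{-(j-i)/m}w_i .$$

Then $w_j\le v_j\le1$, the volume of $E_j$ is at most $2^{1-j}w_j$, and $\|f_j\|_p^p\le2^{j/m}v_j$.

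Apart from a null set, the event defining $p_m$ implies that for some $j$ we have $S_m\in E_j$ and $f(X_i)\le2^j$ for all $i$. Condition on the signs. Apply (3.1) with $g_0=1_{E_j}$ and with each other $g_i$ equal to $f_j$ or its reflection. This gives

$$p_m(f)\le b_m^{d/2}\sum_j(2^{1-j}w_j)^{1/p}(2^{j/m}v_j)^{m/p}\le2b_m^{d/2}\sum_jv_j^m .$$

Finally, $\sum v_j^m\le\sum v_j=(1-2^{-1/m})^{-1}\le2m$. ∎

**4. Lemma 3.1 applied to $r_f(a)$.** We first treat circulant covariances.

**PROPOSITION 4.1.** *Let $C_{uu'}=\sum_x\mu_xe^{i(u-u')x}$, where $\mu$ is a strictly positive probability on the grid. For every $\lambda>0$,*

$$r(a,C)\le\frac{\sqrt2\,a}{\lambda}+\sum_{m\ge3}(m+1)\lambda^{m-1}\Big(\frac{2p_m(\mu)}{m!}\Big)^{1/2}. \tag{4.1}$$

**PROOF.** Write $\theta_u=\sum_x(\mu_x/2)^{1/2}\vartheta_xe^{iux}$. Regard $\vartheta$ as a real vector with two coordinates for each $x$. The data are then equivalent to $y=\vartheta+g$, with $g$ standard normal in $R^{2J}$.

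Let $u$ be uniform on $U_N$ and $\varphi$ uniform on $[0,2\pi)$, independently of everything else. Define the random unit vector

$$c=\big(\sqrt{\mu_x}\,e^{-i(ux+\varphi)}\big)_x .$$

Then $\langle\vartheta,c\rangle=\sqrt2\operatorname{Re}(e^{i\varphi}\theta_u)$. Therefore $|\langle\vartheta,c\rangle|\le\sqrt2a$, and the loss is the mean over $c$ of $\langle\hat\vartheta-\vartheta,c\rangle^2$.

Fix a prior $\pi$. The posterior mean is $\hat\vartheta=\nabla\Psi$, where

$$\Psi(y)=\log\int e^{\langle y,\vartheta\rangle-|\vartheta|^2/2}\,d\pi(\vartheta).$$

The derivatives of $\Psi$ are posterior cumulants, so each is bounded. Put

$$H_m=H_m(\vartheta)=E_g\nabla^{m+1}\Psi(\vartheta+g),\qquad h_m=E\langle H_m,c^{\otimes(m+1)}\rangle .$$

The tensor $H_m$ is symmetric in all of its $m+1$ arguments. Since $\nabla^2\Psi$ is the posterior covariance, $h_1$ is the Bayes risk.

For any unit vector $z$, Parseval's identity for the Hermite expansion in $g$ gives

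$$\sum_{m\ge1}\frac{E\|H_m(z,\cdot)\|^2}{m!}=E\operatorname{Var}\big(\langle\hat\vartheta,z\rangle\mid\vartheta\big)\le E\langle\hat\vartheta-\vartheta,z\rangle^2\le1. \tag{4.2}$$

Tensor norms are Euclidean. The last inequality holds because the posterior mean is at least as good as $y$.

The generating function of the Hermite polynomials gives

$$E\langle\hat\vartheta(\vartheta+g+\lambda c),c\rangle=\sum_{m\ge0}\frac{\lambda^m}{m!}h_m ,$$

and the series converges absolutely by (4.2). The posterior mean obeys the same bound as $\vartheta$, so the left side has modulus at most $\sqrt2a$ for all real $\lambda$. Taking the part which is odd in $\lambda$,

$$\lambda h_1\le\sqrt2a+\sum_{m\ge3}\frac{\lambda^m}{m!}|h_m|. \tag{4.3}$$

It remains to bound $h_m$. Let $Q=Ec^{\otimes(m+1)}$, and divide $Q$ and $H_m$ into blocks indexed by $(x_0,\dots,x_m)$. The difference of two independent copies of $(u,\varphi)$ is again uniform, modulo $N$ and $2\pi$ respectively. Hence

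$$\|Q(x_0,\dots,x_m)\|^2=\prod_{i=0}^m\mu_{x_i}\cdot E\prod_{i=0}^m\cos(ux_i+\varphi)\le\prod_{i=0}^m\mu_{x_i}\cdot P\Big\{\sum_{i=1}^m\epsilon_ix_i=x_0\Big\}. \tag{4.4}$$

The inequality follows on writing each cosine as the mean of two exponentials.

Now $|\langle H_m,Q\rangle|$ is at most the sum, over all blocks, of the products of the block norms. Both block norms are symmetric in $(x_0,\dots,x_m)$. At the cost of a factor $m+1$, we may therefore keep only the blocks with $\mu_{x_0}\ge\max_i\mu_{x_i}$. With $X_i$ drawn from $\mu$, put

$$\nu_x=P\{S_m=x,\ \max_i\mu_{X_i}\le\mu_x\},$$

so that $\sum_x\nu_x=p_m(\mu)$. The Cauchy–Schwarz inequality in $x_1,\dots,x_m$, together with (4.4), gives

$$|h_m|\le(m+1)\sum_xE\|H_m(x,\cdot)\|\,(\mu_x\nu_x)^{1/2}.$$

Each $x$ carries two real coordinates, so $E\|H_m(x,\cdot)\|^2\le2\,m!$ by (4.2). Also $\sum_x(\mu_x\nu_x)^{1/2}\le p_m(\mu)^{1/2}$. Thus

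$$|h_m|\le(m+1)\big(2\,m!\,p_m(\mu)\big)^{1/2}.$$

Insert this in (4.3) and take the supremum over $\pi$. ∎

**PROOF OF THEOREM 1.2.** Let $X$ have density $f$. Let $F_0$ be the density of $\eta X$ mod $2\pi$, and put $F=(F_0+\varepsilon)/(1+\varepsilon)$. By (2.2), (2.4) and Lemma 2.1,

$$r_f(a)\le r(a,\mathrm{Toep}_N(F_0))\le(1+\varepsilon)^2\,r(a,\mathrm{Circ}_N(F))+o(1).$$

Apply (4.1), and let $N\to\infty$, $\varepsilon\to0$ and $\eta\to0$, in that order. The probabilities $p_m$ behave as follows.

(a) A sample from $\mu$ is obtained by rounding a sample from $F$, and rounding moves $S_m$ by $O(1/N)$. Almost surely $X_1,\dots,X_m$ and $S_m$ are Lebesgue points of $F$. Hence $\limsup_Np_m(\mu)\le p_m(F)$.

(b) $F$ is an increasing function of $F_0$, and the two laws differ by at most $\varepsilon$ in total variation. Hence $p_m(F)\le p_m(F_0)+m\varepsilon$.

(c) $F_0(\eta y)$ is proportional to $\sum_lf(y+2\pi l/\eta)$, which tends to $f(y)$ in $L^1$ on bounded sets. The variables $X_i$ and $S_m$ have densities. Hence $\limsup_{\eta\to0}p_m(F_0)\le p_m(f)$.

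The series in (4.1) is dominated, since $p_m\le1$. Lemma 3.1 therefore gives, for every $d$ and $\lambda$,

$$r_f(a)\le\frac{\sqrt2\,a}{\lambda}+\sum_{m\ge3}(m+1)\lambda^{m-1}\Big(\frac{8m}{m!}\Big)^{1/2}b_m^{d/4}. \tag{4.5}$$

Put $L=\sqrt{d\log d}$, $\lambda^2=2L^2/9$ and $M=d/\log^2d$. We have $b_m\le16/27$ for $m\ge3$, and $\lambda^M=e^{o(d)}$. So the terms with $m\le M$ sum to at most $(16/27)^{d/4}e^{o(d)}$.

For $m>M$,

$$b_m^{d/4}\le(e/M)^{d/4}=\exp\{-(\tfrac14-o(1))L^2\}.$$

On the other hand, by the Cauchy–Schwarz inequality,

$$\sum_m(m+1)\lambda^m\Big(\frac{8m}{m!}\Big)^{1/2}\le e^{\lambda^2}\Big(\sum_m8m(m+1)^22^{-m}\Big)^{1/2}=O(e^{2L^2/9}).$$

Since $2/9<1/4$, the whole series in (4.5) is at most $L^{-2}$ for large $d$. Thus $r_f(a)\le3a/L+L^{-2}$, which is at most $4a/L$ if $a\ge1/L$. If $a<1/L$, then (2.3) gives $r_f(a)\le a^2\le a/L$. ∎

**5. An upper bound for integrated square error.** The Gaussian rules are now applied to the empirical characteristic function. Put $T=n^{1/2k}$, so that $T^d=n^{q/2}$.

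**PROPOSITION 5.1.** *For each $\alpha'>\alpha$ there are estimates such that, for every $f\in\mathscr A$,*

$$\limsup_n n^{1-q/2}E_f\int(\hat f_n-f)^2\le(2\pi)^{-d}\int r_f(\alpha'|\tau|^{-k})\,d\tau .$$

*If the right side is replaced by its supremum over all densities, the bound holds uniformly on each regular family.*

**PROOF.** By (2.1) and separability, there is a sequence of finite sets $V_l\subset R^d$ and rules $\delta_l$ with the following property. If $R_l(a,f)$ is the maximum risk of $\delta_l$ for the covariance $C_{V_l}(f)$, then

$$r_f(a)=\inf_lR_l(a,f)\quad\text{for all }a\text{ and }f.$$

Let the first two rules use a single point and be $\delta_1(y)=y$ and $\delta_2(y)=0$. Take the others bounded and continuous.

Fix $j\ge2$. Divide $\{1/j\le|\tau|\le j\}$ into finitely many shells, each having a constant $\bar a$ such that on the shell

$$1+1/j\le\bar a/(\alpha'|\tau|^{-k})\le1+2/j.$$

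Set aside $[\sqrt n]$ observations. For each shell, choose the $l\le j$ which minimizes $R_l(\bar a,\cdot)$ at their empirical distribution. Each $R_l(\bar a,\cdot)$ is a uniformly continuous function of finitely many values of $\chi$. Hence the expected value of the chosen $R_l(\bar a,f)$ exceeds the minimum over $l\le j$ by $o(1)$, uniformly in $f$.

Let $\chi_n$ be the empirical characteristic function of the remaining observations. Put $Y=\sqrt n\chi_n$ and $\theta=\sqrt n\chi$. If $t/T$ lies in a shell for which $(V,\delta)$ was chosen, let

$$\hat\theta(t)=\frac1{|V|}\sum_{u\in V}\Big[\delta\big((Y(t-u+u'))_{u'\in V}\big)\Big]_u .$$

Let $\hat\theta=Y$ for $|t|<T/j$, and $\hat\theta=0$ for $|t|>jT$. The estimate is the real part of the inverse transform of $\hat\theta/\sqrt n$.

Suppose that

$$|\chi(t)|\le\alpha'|t|^{-k}\quad\text{for }|t|\ge\log n. \tag{5.1}$$

By convexity, the integral of $E|\hat\theta-\theta|^2$ over a dilated shell is at most the integral of the risk of $\delta$ on the block $t+V$. The latter integral is taken over the dilated shell enlarged by a bounded distance. For these $t$ and large $n$, we have $|\theta(t+u)|\le\bar a$ for $u\in V$.

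The vector $(Y-\theta)(t+u)$, $u\in V$, is a normalized sum of bounded i.i.d. vectors. By (5.1), its covariance is $C_V(f)+o(1)$. Its unconjugated second moments are $\chi(2t+u+u')+o(1)=o(1)$. By the central limit theorem, the block risk is at most $R_l(\bar a,f)+o(1)$, uniformly in $t$ and $f$. For $\delta_1$ this bound is immediate.

Define

$$\psi_j(\tau,f)=\begin{cases}1,&|\tau|<1/j,\\ \min_{l\le j}R_l(\bar a,f),&1/j\le|\tau|\le j,\\ \alpha'^2|\tau|^{-2k},&|\tau|>j.\end{cases}$$

By Plancherel's theorem there are increasing $n_j$ such that, for $n\ge n_j$ and all $f$ satisfying (5.1),

$$n^{1-q/2}E_f\int(\hat f_n-f)^2\le(2\pi)^{-d}\int\psi_j(\tau,f)\,d\tau+1/j .$$

Use the $j$th construction for $n_j\le n<n_{j+1}$. Every $f\in\mathscr A$, and every regular family, satisfies (5.1) for large $n$.

For large $j$ we have $\psi_j\le9\min(1,\alpha'^2|\tau|^{-2k})$, which is integrable. If $f_j\to f$ weakly, continuity of each $R_l$ gives

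$$\limsup_j\psi_j(\tau,f_j)\le r_f(\alpha'|\tau|^{-k}).$$

Fatou's lemma with $f_j=f$ proves the first assertion. The second follows in the same way. Indeed, every sequence in a regular family has a weakly convergent subsequence, and the limit has an integrable characteristic function and hence a density. ∎

**6. A lower bound for integrated square error.** We use the classical device of interpolating Fourier coefficients linearly. Let $\Lambda(t)=\prod_i(1-|t_i|)_+$, and let $\kappa$ be the Fejér density, whose characteristic function is $\Lambda$. If $G(x)=\sum_uG_ue^{-iux}$ is a density on $\mathbb T$ with summable coefficients, then $G\kappa$ is a density on $R^d$ with characteristic function

$$\chi_G(t)=\sum_uG_u\Lambda(t-u). \tag{6.1}$$

The weights $\Lambda(t-u)$ sum to one. For $\theta$ indexed by $U_N$,

$$\int\Big|\sum_u\theta_u\Lambda(t-u)\Big|^2dt=\theta^*\Omega\theta,\qquad\Omega=\mathrm{Toep}_N(\omega),\quad\omega(x)=\prod_i\frac{2+\cos x_i}{3}.$$

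Let $F$ be a smooth positive density on $\mathbb T$. Define $\rho_N(a,F)$ in the same way as $r(a,\Sigma)$, with $\Sigma=\mathrm{Toep}_N(1/F)^{-1}$ and with the loss

$$(N+1)^{-d}(\hat\theta-\theta)^*\Omega(\hat\theta-\theta). \tag{6.2}$$

Properties (2.1) and (2.2) hold for this loss also.

**PROPOSITION 6.1.** *For every $N$ and every smooth positive density $F$ on $\mathbb T$,*

$$C^*\ge(2\pi)^{-d}\int\rho_N(\alpha|\tau|^{-k},F)\,d\tau .$$

*The same bound holds for the supremum over regular families in Theorem 1.1.*

**PROOF.** Fix $\varepsilon\in(0,1/2)$, a compact annulus $A$ about the origin, and a finite set of radii containing 0. For each radius $a$, choose a finitely supported prior $\pi_a$ on $\{\max|\theta_u|\le a\}$ whose Bayes risk, for the covariance $(1-\varepsilon)\Sigma$, is at least $(1-2\varepsilon)\rho_N(a,F)$. This is possible by (2.1) and (2.2), since $\Sigma$ is nonsingular.

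Choose $n_1<n_2<\cdots$ so that the annuli $TA$, for $n=n_l$, are disjoint. For each $n=n_l$ consider the boxes

$$b+[0,N+1]^d\subset TA,\qquad b\in(N+1)Z^d,\quad b_1\ge0.$$

Let $a_b$ be the largest of the radii which nowhere on the box exceeds $\sq\,\!n^{1/2}\alpha|t|^{-k}$. Draw $\theta^b$ from $\pi_{a_b}$, independently for all boxes, and put

$$G(x)=F(x)+\sum_l\sum_b2n_l^{-1/2}\operatorname{Re}\sum_{u\in U_N}\theta^b_ue^{-i(b+u)x}.$$

Since $k>d$, the series converges absolutely. If $n_1$ is large, the sum of the moduli of its terms is at most $\varepsilon\min F$. So $G$ is a density. By (6.1), $|\chi_G-\chi_F|\le\alpha|t|^{-k}$, and $\chi_F$ decays faster than any power. The densities $f=G\kappa$ therefore form a regular subfamily of $\mathscr A$.

Take any sequence of real estimates, with transforms $\hat\chi$. On a box belonging to $n=n_l$, project $\sqrt n(\hat\chi-\chi_F)$ in $L^2$ onto the convex set

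$$\Big\{\sum_u\theta_u\Lambda(t-b-u):\ \max|\theta_u|\le a_b\Big\}.$$

This gives an estimate of $\theta^b$ without increasing the error. Let $\ell_b$ be its loss (6.2). Counting the reflected boxes also,

$$n^{1-q/2}E_f\int(\hat f_n-f)^2\ \ge\ M_l(f):=2(2\pi T)^{-d}(N+1)^d\sum_bE_f\ell_b .$$

The functions $M_l$ are uniformly bounded.

To bound the prior mean of $E_f\ell_b$, reveal the parameters of all the other boxes. What remains is a finite family of densities $(G_0+n^{-1/2}s_\theta)\kappa$, where

$$G_0\ge(1-\varepsilon)F,\qquad s_\theta=2\operatorname{Re}\sum_u\theta_ue^{-i(b+u)x}.$$

The scores $s_\theta/G_0$ are uniformly bounded. By the Riemann–Lebesgue lemma, the information satisfies

$$\int_{\mathbb T}\frac{s_\theta^2}{G_0}\le\frac1{1-\varepsilon}\int_{\mathbb T}\frac{s_\theta^2}{F}=\frac{2\,\theta^*\Sigma^{-1}\theta}{1-\varepsilon}+o(|\theta|^2).$$

Consider any sequence of such experiments with $l\to\infty$. Along a subsequence the information matrices converge. Taylor expansion and the central limit theorem then show that the likelihood ratios converge to those of a Gaussian shift experiment. This limit is no more informative than $\theta+CN(0,(1-\varepsilon)\Sigma)$. For a finite parameter set, a compact action space and continuous loss, the Bayes risks converge as well (Le Cam and Yang (2000)).

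Hence the prior mean of $E_f\ell_b$ is at least $(1-2\varepsilon)\rho_N(a_b,F)-o(1)$, uniformly over boxes and estimates. Summing over the boxes,

$$\liminf_lE\,M_l(f)\ge(1-2\varepsilon)(2\pi)^{-d}\int_A\rho_N(\underline a(\tau),F)\,d\tau,$$

where $\underline a(\tau)$ is $\alpha|\tau|^{-k}$ rounded down to the set of radii. This bounds the minimax risk on a regular family.

Since the $M_l$ are bounded, $E\limsup_l M_l\ge\limsup_l EM_l$. So the same number bounds $\limsup_lM_l(f)$ from below for some single $f$, and therefore bounds $C^*$. Finally refine the radii, enlarge $A$, and let $\varepsilon\to0$. ∎

**PROOF OF THEOREM 1.1.** The integral $\int r_f(\alpha'|\tau|^{-k})d\tau$ is proportional to $\alpha'^q$. Letting $\alpha'\downarrow\alpha$ in Proposition 5.1 gives the upper bounds. The strict inequality follows from (2.3).

For the lower bounds we first compare the two losses. Since $0\le\Omega\le I$, the map

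$$(z,z')\mapsto\Omega^{1/2}z+(I-\Omega)^{1/2}z'$$

is a contraction. Given Gaussian data $Y$ and a rule $\hat\theta$ for the loss (6.2), use the rule $\Omega\hat\theta+(I-\Omega)Y$. This shows that

$$r(a,\Sigma)\le(1+1/N)^d\rho_N(a,F)+J^{-1}\operatorname{tr}((I-\Omega)\Sigma). \tag{6.3}$$

Now fix any density $f$ and $\varepsilon>0$. Dilate $f$ so that its reduction $F_0$ mod $2\pi$ satisfies $\int(1-\omega)F_0\le\varepsilon$. Choose smooth $F_j\ge\varepsilon$, of integral $1+\varepsilon$, converging in $L^1$ to $F_0+\varepsilon$.

By (2.5), if $N_j\to\infty$ fast enough, the matrices $\Sigma_j=\mathrm{Toep}_{N_j}(1/F_j)^{-1}$ have symbol $F_0+\varepsilon$. They also satisfy $\Sigma_j\ge\varepsilon I$. Lemma 2.1, applied to $\Sigma_j-\varepsilon I$, and (2.2) give

$$r_f(a)\le r(a,\mathrm{Toep}_{N_j}(F_0))\le(1+\varepsilon)^2\,r\big(a,\Sigma_j/(1+\varepsilon)\big)+o(1).$$

Because $\omega$ is a trigonometric polynomial,

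$$J^{-1}\operatorname{tr}((I-\Omega)\Sigma_j)\to\int(1-\omega)(F_0+\varepsilon)\le2\varepsilon.$$

Thus (6.3) yields, for each $a$,

$$\liminf_j\rho_{N_j}\big(a,F_j/(1+\varepsilon)\big)\ge\big((1+\varepsilon)^{-2}r_f(a)-2\varepsilon\big)_+ .$$

Apply Proposition 6.1 and Fatou's lemma, and let $\varepsilon\downarrow0$. ∎

**7. The efficiency in high dimension.** We now prove Theorem 1.3. Again let $L=\sqrt{d\log d}$.

For $h\ge0$, polar coordinates show that $\int h(\alpha|\tau|^{-k})d\tau$ equals the volume of the unit ball times

$$\alpha^q\int_0^\infty h(a)\,qa^{-q-1}da .$$

For $h(a)=a^2/(1+a^2)$, the last integral is $(\pi q/2)/\sin(\pi q/2)\ge1$. For $h(a)=\min(1,4a/L)$, it is $(4/L)^q/(1-q)$. The upper bound follows from Theorems 1.1 and 1.2.

For the lower bound, note that $1-\omega(x)\le|x|^2/6$. Smooth the uniform density on $[-d^{-5/8},d^{-5/8}]^d$ and mix in a small constant. This gives a smooth positive density $F$ on $\mathbb T$ with

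$$F\le B:=2(\pi d^{5/8})^d,\qquad\int\omega F\ge1-d^{-1/4}.$$

Let $\Sigma=\mathrm{Toep}_N(1/F)^{-1}$. By (2.5), its diagonal entries are at most 1. The eigenvalues $\gamma_i$ of $\Omega\Sigma$ lie in $[0,B]$, and their sum $\Gamma$ satisfies $\Gamma/J\to\int\omega F$.

Give $\theta$ the prior $CN(0,s^2\Sigma)$ with $s=a/L$. Then $P\{|\theta_u|>a\}\le e^{-L^2}=d^{-d}$. Symmetric convex sets are positively correlated under a centered Gaussian law (Royen (2014)), so

$$P\{\max_u|\theta_u|\le a\}\ge\exp(-2d^{-d}J). \tag{7.1}$$

The posterior is Gaussian with covariance $v\Sigma$, where $v=s^2/(1+s^2)$. Translating a symmetric convex set does not increase its centered Gaussian measure (Anderson (1955)). Hence for any estimate, $(\hat\theta-\theta)^*\Omega(\hat\theta-\theta)$ is stochastically at least $v\sum\gamma_i\xi_i$, where the $\xi_i$ are independent unit exponentials. Since $Ee^{-z\xi_i}\le e^{-z+z^2/2}$ for $z\ge0$,

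$$P\Big\{\sum\gamma_i\xi_i\le(1-1/d)\Gamma\Big\}\le\exp\Big(-\frac{\Gamma}{2d^2B}\Big). \tag{7.2}$$

We have $d^2B=o(d^d)$. So once $d$ exceeds an absolute constant, the bound in (7.2) divided by the bound in (7.1) tends to 0 as $N\to\infty$. Conditioning the prior on the event in (7.1) therefore gives

$$\liminf_N\rho_N(a,F)\ge(1-1/d)(1-d^{-1/4})\,v\ge(1-2d^{-1/4})\frac{(a/L)^2}{1+(a/L)^2}.$$

By Proposition 6.1 and Fatou's lemma, $C^*\ge(1-2d^{-1/4})L^{-q}W$. This completes the proof. ∎

**8. Other classes and criteria.** Several questions remain. The constant in Theorem 1.1 is characterized but not evaluated in closed form, even for $d=1$. Theorem 1.3 gives the exact asymptotic efficiency when $k/d\to\infty$, but only its order when $k/d$ is fixed. No attempt has been made to make $d_0$ and $d_1$ small, although (4.5) holds in every dimension. The estimates of Section 5 are built from nearly minimax Gaussian rules and are not offered as a practical procedure.

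The range $d/2<k\le d$ has not been treated, nor has uniformity over families which are not tight. Finally, the upper bounds apply to the smaller class in which the limit in (1.1) is required to exist. The lower bounds use densities for which that limit need not exist.
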